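# Adaptive synchronization with prescribed performance and unknown control directions over switching networks: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies leader tracking with prescribed performance for first-order agents whose nonlinear dynamics, bounded disturbances and constant input gains, signs included, are unknown. Each agent measures only its local synchronization error. The directed network may switch, but it is always rooted at the leader, and its size and weight bounds are known. For finite-dimensional hybrid controllers with locally Lipschitz modes, we prove that the tracking errors can be kept in a prescribed tube if and only if the number of switches in each unit time interval has a bound known in advance. These bounds may be arbitrarily large and may grow with time. No dwell time is needed, and the input bound does not depend on the switching. Agents of order two or more in normal form that measure relative states can keep the tube with no prior information on the switching. Their inputs are bounded whenever the unknown switching rate is bounded.

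**Index Terms:** Prescribed performance, Transformed error, Multi-agent systems, Switching digraphs, Unknown control directions, Distributed adaptive control.

## I. Introduction

Cooperative control allows a group of vehicles or robots to follow a leader that only a few of them can observe. Each agent compares itself with its neighbors, and these comparisons form a directed graph. When the agents move, links appear and disappear, and the graph changes at instants that the designer does not choose.

Prescribed performance control (Bechlioulis & Rovithakis, 2008) and funnel control (Ilchmann, Ryan, & Sangwin, 2002) keep the error of an uncertain plant inside an envelope fixed in advance. Hashim, El-Ferik, and Lewis (2017) applied this approach to first-order nonlinear agents. Their main theorem states uniform ultimate boundedness on a fixed, known, strongly connected digraph. It requires known input gains and a coupling gain above a threshold. On fixed graphs, model-free protocols are also available for high-order agents (Bechlioulis & Rovithakis, 2017), multivariable lower-triangular agents (Katsoukis & Rovithakis, 2022) and leaderless networks (Lee, Trenn, & Shim, 2022).

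A change of graph makes the local error jump, possibly out of its envelope. Ni, Huang, and Song (2025) handle this for strict-feedback agents by reconfiguring the performance functions on each interval between switches. Zaccherini, Liu, and Dimarogonas (2026) construct a prescribed performance observer on switching digraphs under a minimum dwell time. Unknown control directions on switching graphs are treated by Wang, Psillakis, and Sun (2019), who obtain asymptotic consensus without a prescribed transient.

In this work, we determine what must be known about the switching when the agents have only relative measurements. We assume throughout that the graph is always rooted at the leader, that its size and weight bounds are known, and that the input gains are unknown nonzero constants.

1. For first-order agents, any known bound on the number of switches in each unit interval suffices (Theorem 1). The control directions may differ between agents, the initial state is arbitrary, and the input bound is independent of the switching. The case with no switches contains the setting of Hashim et al. (2017).
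2. Without such a bound, no regular protocol (Definition 2) driven by the local error can guarantee any envelope. The condition is therefore exact for this class.
3. For agents of order at least two that measure relative states, the envelope can be kept without the bound. The inputs are bounded if the actual switching rate is bounded (Theorem 2). The same holds for smooth first-order agents that also measure relative velocities.

We are not aware of an earlier necessary condition of this kind, or of an earlier prescribed performance protocol that combines unknown directions, switching digraphs and purely relative measurements. Our agents are in normal form, so the strict-feedback results above are not special cases of ours.

Two design ideas come from earlier work. Raising a gain and alternating its sign when the error crosses a threshold follows Miller and Davison (1991). Absorbing jumps in an auxiliary signal is related to the treatment of discontinuous references by Fotiadis and Rovithakis (2021). The main difficulty here is that an agent with the wrong sign can make its neighbors abandon correct signs. We show that this process stops however the graph switches.

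Section II gives the graph preliminaries and Section III formulates the problem. Section IV contains the control law and the proofs. Examples and conclusions follow in Sections V and VI.

**Notations:** $\|\cdot\|$ is the maximum norm or its induced matrix norm, $\underline 1=[1,\dots,1]^\top$, and $v(t^-)$ is a left limit. Differential relations hold almost everywhere.

## II. Basic graph theory

Node $0$ is the leader and nodes $1,\dots,N$ are the followers. The weight $a_{ij}(t)\ge0$ is positive when $j$ is a neighbor of $i$, and $a_{ii}=0$. Let $L$ be the Laplacian of the follower graph, $B=\mathrm{diag}\{a_{i0}\}$ and $H=L+B$. With the convention $z_0=0$,

$$(Hz)_i=\sum_{j=0}^N a_{ij}(z_i-z_j),\qquad z\in\mathbb R^N .$$

**Assumption 1.** The weights are piecewise constant and right-continuous, with finitely many switches in each bounded interval. At every time, each follower is reachable from the leader by a directed path. Nonzero weights are at least $\underline a>0$, and $\sum_{j=0}^N a_{ij}\le\bar d$.

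**Lemma 1.** Under Assumption 1, $H$ is invertible, $\|H\|\le2\bar d$, and

$$\|H^{-1}\|\le\kappa:=\frac1{\underline a}\sum_{r=0}^{N-1}(\bar d/\underline a)^r .$$

**Proof:** The bound on $\|H\|$ is immediate. Given $z$, change its sign if necessary so that $\|z\|=\max_i z_i$, and put $v_j=\|z\|-z_j\ge0$. Since $(Hz)_i=\sum_j a_{ij}(v_j-v_i)$, every neighbor $j$ of $i$ satisfies $\underline a v_j\le\|Hz\|+\bar d v_i$. Start at a follower with $v_i=0$ and follow a path of at most $N$ edges back to the leader. This gives $\|z\|=v_0\le\kappa\|Hz\|$. ∎

## III. Problem Formulation

Consider scalar agents of order $m\ge1$,

$$x_i^{(m)}=f_i(t,X)+g_iu_i,\qquad i=1,\dots,N,\tag{1}$$

where $X$ collects $x_j,\dots,x_j^{(m-1)}$ for all followers. Disturbances are included in $f_i$.

**Assumption 2.**

1. Each $f_i$ is measurable in $t$, continuous in $X$, and bounded on $[0,\infty)\times\mathcal K$ for every compact set $\mathcal K$.
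2. Each $g_i$ is a nonzero constant.
3. The leader trajectory $x_0$ has a locally absolutely continuous derivative of order $m-1$, and $x_0,\dots,x_0^{(m)}$ are bounded.

None of these functions, constants, signs or bounds is available to the controller. Write $G=\mathrm{diag}\{g_i\}$, $\underline g=\min_i|g_i|$ and $\bar g=\max_i|g_i|$.

The performance function is a positive $C^1$ function $\rho$ with $-\ell\rho\le\dot\rho\le0$ for some $\ell\ge0$. An example is $(\rho_0-\rho_\infty)\exp(-\ell t)+\rho_\infty$ with $\rho_0>\rho_\infty\ge0$. Fix $\lambda\ge\ell+1$. Then

$$\exp(-\lambda(t-\tau))\rho(\tau)\le\exp(-(t-\tau))\rho(t),\qquad \tau\le t.\tag{2}$$

The tracking error is $\tilde x=x-\underline 1x_0$, and the local synchronization error is $e=H\tilde x$. Define

$$y=(d/dt+\lambda)^{m-1}\tilde x,\qquad s=Hy.\tag{3}$$

Agent $i$ measures the single number $s_i$, a weighted sum of relative states. For $m=1$, this is $e_i$. The agent knows the time and notices when its own weights change. It does not learn of changes elsewhere.

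From (1),

$$\dot y=\phi+Gu,\tag{4}$$

where $\phi_i$ is $f_i-x_0^{(m)}$ plus a linear combination of $\dot{\tilde x}_i,\dots,\tilde x_i^{(m-1)}$. The filter in (3) is stable. Hence a bound on $y$ over an interval $[0,\omega)$ gives bounds on $X$ and $\phi$ there.

Let $\bar m=\max\{1,m-1\}$. The nominal response $\tilde x^\circ$ solves $(d/dt+\lambda)^{\bar m}\tilde x^\circ=0$ and has the same initial derivatives as $\tilde x$ of orders below $\bar m$. For $m\le2$, it is $\exp(-\lambda t)\tilde x(0)$. The objective is

$$\|\tilde x(t)-\tilde x^\circ(t)\|<\rho(t)\qquad\text{for all }t\ge0.\tag{5}$$

This prescribes the overshoot, rate and final accuracy of the true tracking error, with no restriction on the initial state.

Solutions are understood in the sense of Carathéodory, with finitely many controller updates on each compact subinterval of their domain.

**Definition 1.** A *switching budget* is a sequence $n_j\in\{0,1,2,\dots\}\cup\{\infty\}$, $j\ge0$. A network respects it if it has at most $n_j$ switches in $[j,j+1)$. A protocol *solves the problem* for the budget if every maximal solution is global, satisfies (5), and has bounded $X$ and $u$. This is required for all initial states and all data that satisfy Assumptions 1 and 2 and respect the budget.

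Thus $n_j=\infty$ means that the number of switches in $[j,j+1)$ is finite but has no known bound.

**Definition 2.** A *regular protocol* gives each agent a controller that operates in modes of the form

$$\dot\chi_i=\alpha(t,\chi_i,e_i),\qquad u_i=\beta(t,\chi_i,e_i).$$

Here $\chi_i$ is finite-dimensional. The maps are continuous, and locally Lipschitz in $(\chi_i,e_i)$, on an open domain. The agent may select new maps, a new domain and a new state at $t=0$, when its own weights change, and when the boundary of the domain is reached. The selection may be any function of its past and present errors and weights. If the new point lies outside the new domain, the solution ends.

This class includes barrier, funnel, adaptive, neural, Nussbaum-gain and resetting controllers driven by $e_i$, provided their modes have the stated regularity.

To obtain a transformed error that does not jump, agent $i$ generates

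$$\eta_i(0)=s_i(0),\qquad\dot\eta_i=-\mu_i\eta_i,\qquad\eta_i(t)=\eta_i(t^-)+s_i(t)-s_i(t^-),\tag{6}$$

where the last rule applies when its own weights change. Let $\psi$ be a positive, nonincreasing Lipschitz function. Both $\psi$ and the piecewise constant rates $\mu_i>0$ are specified in the theorems. The transformed error

$$\epsilon_i=(s_i-\eta_i)/\psi$$

is continuous and starts at zero. By (4),

$$\psi\dot\epsilon=HGu+H\phi-\dot\eta-\dot\psi\epsilon.\tag{7}$$

## IV. Adaptive Sign Search

The first lemma is a Harnack-type estimate. Passing smallness along the edges of a rooted graph is familiar from consensus theory (Moreau, 2004). Here each node may satisfy its inequality either forward or backward in time, which is what allows wrong control signs.

**Lemma 2.** Let Assumption 1 hold. For $c>0$, put

$$K=3+\frac{2\cdot3^{N+1}N^2}{c\,\underline a},\qquad\vartheta=\frac1{7K^N}.$$

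Let $J=[t^*-T,t^*]\subset[0,\infty)$ with $T>0$, and let $v_0\equiv1$. Let $v_1,\dots,v_N:J\to[0,1]$ each be absolutely continuous apart from at most one jump. Suppose there are constants $\sigma_j\in\{-1,1\}$ such that

$$T\sigma_j\dot v_j\ge c\sum_{l=0}^Na_{jl}v_l-v_j-\vartheta\qquad\text{on }\{v_j<1\}.\tag{8}$$

If $v_i$ has no jump and $\sigma_i=1$, then $v_i(t^*)>\vartheta$.

**Proof:** Rescale time so that $T=1$, and put $w_j=v_j+\vartheta$. Since $\dot v_j=0$ almost everywhere on $\{v_j=1\}$, (8) gives $\sigma_j\dot w_j\ge-w_j$ on $J$. On an interval without jumps, it follows that

$$w_j(t)\le3w_j(\tau)\quad\text{for }t\le\tau\text{ if }\sigma_j=1,\text{ and for }t\ge\tau\text{ if }\sigma_j=-1.\tag{9}$$

Suppose that $v_i(t^*)\le\vartheta$. Put $b_r=6\vartheta K^{r-1}$, so that $b_{N+1}<1$. We construct sets $S_r$ of $r$ followers and nested open intervals $I_r$ of length $3^{1-r}/N$, free of jumps, such that $w_j\le b_r$ on $I_r$ for all $j\in S_r$.

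There are at most $N-1$ jumps in $J$, so $I_1$ exists. By (9), we may take $S_1=\{i\}$.

Given $S_r$ and $I_r$ with $r\le N$, integrate (8) over $I_r$ and sum over $j\in S_r$. At every time some edge enters $S_r$ from outside, so

$$c\,\underline a\int_{I_r}\min_{l\in\{0,\dots,N\}\setminus S_r}v_l\,dt\le2Nb_r.$$

The middle third of $I_r$ has length at least $3^{-N}/N$. It therefore contains a time $\tau$ at which some $l\notin S_r$ satisfies

$$w_l(\tau)\le\Big(1+\frac{2\cdot3^NN^2}{c\,\underline a}\Big)b_r=\frac{b_{r+1}}3<1.$$

In particular, $l\ne0$. By (9), $w_l\le b_{r+1}$ on the first or the last third of $I_r$. Take that third as $I_{r+1}$, and put $S_{r+1}=S_r\cup\{l\}$.

The step $r=N$ produces $N+1$ distinct followers, a contradiction. ∎

Each agent keeps an integer counter $q_i$ and a stored value $\hat\epsilon_i$, with $q_i(0)=1$ and $\hat\epsilon_i(0)=0$. Its control signal is

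$$\nu_i=q_i(q_i+1)(\epsilon_i-\hat\epsilon_i),\qquad u_i=(-1)^{q_i}q_i\nu_i,\tag{10}$$

and its update rule is

$$\text{when }|\nu_i|=1:\qquad\hat\epsilon_i\leftarrow\epsilon_i,\quad q_i\leftarrow q_i+1.\tag{11}$$

While the counter equals $q$, the transformed error stays within $1/(q(q+1))$ of the stored value. As long as the solution exists, we therefore have

$$|\epsilon_i|\le\sum_{q=1}^{q_i}\frac1{q(q+1)}<1,\qquad|u_i|\le q_i.\tag{12}$$

**Proposition 1.** Let Assumptions 1 and 2 hold. Consider a solution of (1), (6), (10), (11) on $[0,\omega)$, $\omega\le\infty$, along which

$$\|H\phi-\dot\eta\|+|\dot\psi|\le D.$$

Then all counters are bounded by a number that depends only on $D,N,\underline a,\bar d,\underline g,\bar g$. If in addition $\omega<\infty$ and $X$ is bounded, the solution can be continued beyond $\omega$.

**Proof:** Put $U=-Gu$. It is continuous at graph switches. Between its updates, agent $j$ satisfies, by (7), (10) and (12),

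$$\sigma_j\dot U_j=\gamma_j\big(-(HU)_j+\delta_j\big),\qquad|\delta_j|\le D,\tag{13}$$

where

$$\sigma_j=(-1)^{q_j+1}\,\mathrm{sign}(g_j),\qquad\gamma_j=|g_j|q_j^2(q_j+1)/\psi.$$

Thus $\sigma_j=1$ means that the current sign is correct.

*Choice of a level.* Take $\vartheta$ from Lemma 2 with $c=\underline g^2/(192\,\bar d\,\bar g^2)$, and set

$$A=\max\Big\{\frac{4\bar g}{\vartheta},\ \frac{2D}{\bar d\,\vartheta},\ \Big(\frac{D\underline g^2}{\bar d}\Big)^{1/3}\Big\}.$$

Let $q_j^*$ be the largest positive integer $q$ with $|g_j|q\le A$ and $(-1)^{q+1}g_j>0$. Then $|g_j|q_j^*>A-2\bar g$. We claim that $q_j\le q_j^*$ at all times.

Otherwise, there is a first time $t^*$ at which some agent $i$ has $q_i=q_i^*$ and $|\nu_i|=1$. All values at $t^*$ are taken before any update. On $[0,t^*]$, every agent satisfies $|U_j|\le|g_j|q_j\le A$. Replacing $(U,\delta)$ by $(-U,-\delta)$ if necessary, we have

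$$U_i(t^*)>A-2\bar g\ge A/2,\qquad\sigma_i=1.$$

*A short window before $t^*$.* Put

$$\Gamma=\frac{2A^3}{\underline g^2\psi(t^*)},\qquad T=\frac1{6\bar d\,\Gamma}.$$

On $[0,t^*]$ we have $\gamma_j\le\Gamma$. Since $D\le\bar dA$, (13) gives

$$|\dot U_j|\le3\bar dA\Gamma=A/(2T).$$

Now $U_j$ vanishes at time zero and after each update of agent $j$. Hence $|U_j|\le A/2$ for a time $T$ after any such instant, up to $t^*$. It follows that $t^*>T$ and that agent $i$ has no update in $[t^*-T,t^*)$.

On $J=[t^*-T,t^*]$, define

$$\bar v_j=2(A-U_j)/A\ge0,\qquad v_j=\min\{1,\bar v_j\},\qquad j=0,\dots,N,$$

with $U_0=0$. After the first update of agent $j$ in $J$, if there is one, $v_j$ remains equal to $1$. So $v_j$ has at most one jump, and $\sigma_j$ is constant on $\{v_j<1\}$. The function $v_i$ has no jump.

*Application of Lemma 2.* The choice of $A$ gives $DT\le\psi(t^*)$, so $\psi\le2\psi(t^*)$ on $J$. Where $v_j<1$, we have $|g_j|q_j\ge U_j>A/2$. At such times,

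$$c=\frac{TA^3}{16\bar g^2\psi(t^*)}\le T\gamma_j\le\frac1{6\bar d}.$$

Using (13) and $2D/A\le\bar d\,\vartheta$, we obtain

$$T\sigma_j\dot v_j=T\gamma_j\Big(\sum_{l=0}^Na_{jl}(\bar v_l-v_j)-\frac{2\delta_j}A\Big)\ge c\sum_{l=0}^Na_{jl}v_l-v_j-\vartheta.$$

Lemma 2 gives $v_i(t^*)>\vartheta$. But $v_i(t^*)<4\bar g/A\le\vartheta$. This contradiction proves the claim, and so $q_j\le A/\underline g$ for all $j$.

Finally, let $\omega<\infty$ and let $X$ be bounded. There are finitely many updates and switches before $\omega$, and $\dot X$ and $\dot\eta$ are bounded. All states thus have limits at $\omega$. After any updates due at $\omega$, we have $|\nu_j|<1$ for all $j$, and Carathéodory's existence theorem continues the solution. ∎

The next proposition shows that switching can accumulate many small errors into a large one.

**Proposition 2.** Let $N\ge2$, $m\ge1$, $x_0\equiv0$ and $x_i^{(m)}=u_i+w_i(t)$, with zero initial state. Fix a regular protocol, an integer $j\ge0$ and $M>0$. There are smooth, compactly supported disturbances and a network satisfying Assumption 1, with all its switches in $[j,j+1)$, such that the solution either fails to exist on $[0,j+1]$ or satisfies $x_2(t)>M$ at some $t\le j+1$.

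**Proof:** Every follower has one neighbor, with weight $\underline a$. All followers except agent 2 always observe the leader. Agent 2 observes agent 1 in the graph $\mathcal G_a$ and the leader in the graph $\mathcal G_b$. Put $w_i=0$ for $i>2$. Before time $j$, use $\mathcal G_b$ and $w=0$. If the solution ends at any stage of the construction, there is nothing more to prove.

A mode that starts at a point of its open domain persists for a positive time, uniformly over all continuous error signals that stay close enough to their initial value. This holds because $\alpha$ is bounded on a compact box around that point.

Let $\bar x=x_1(j)$. The weights of agent 1 never change. Hence there are $\delta>0$ and $T_1\in(0,1)$ such that its mode persists on $[j,j+T_1]$ as long as $|x_1-\bar x|\le2\delta$.

Choose an integer $R\ge1$ with $x_2(j)+R\delta/2>M$. We use $2R$ phases, alternating between $\mathcal G_a$ and $\mathcal G_b$. The target value for $x_1$ is $\bar x+\delta$ in an $a$-phase and $\bar x$ in a $b$-phase.

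At the start $\tau$ of a phase, agent 2 selects its mode. Choose $T_2\in(0,T_1/(2R)]$ and $\delta_2\in(0,\delta/8]$ so that this mode persists on $[\tau,\tau+T_2]$ as long as $|e_2-e_2(\tau)|\le\underline a\delta_2$. On this interval, choose smooth paths for $x_1$ and $e_2$ that match their current derivatives up to order $m-1$, such that $x_1$ ends at its target and

$$|x_1-\bar x|<2\delta,\qquad|e_2-e_2(\tau)|<\underline a\delta_2.\tag{14}$$

Such paths exist because no bound is imposed on their derivatives. They determine $x_2$ and continuous inputs $u_1,u_2$. The continuous disturbances $w_i=x_i^{(m)}-u_i$ realize them.

Replace these disturbances by smooth ones supported in $(\tau,\tau+T_2)$ and close to them in $L^1$. By Gronwall's inequality, a close enough approximation preserves (14) and leaves $x_1(\tau+T_2)$ within $\delta/8$ of its target. The next phase starts from the resulting state.

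In an $a$-phase, $x_2=x_1+e_2/\underline a$ increases by more than $5\delta/8$. In a $b$-phase, $x_2=e_2/\underline a$ decreases by less than $\delta/8$. After $R$ cycles, $x_2>M$. From then on, keep the graph fixed and put $w=0$. ∎

**Theorem 1.** Let $m=1$ and $N\ge2$, and let $\underline a\le\bar d$, $\rho$, $\lambda$ and a switching budget $(n_j)$ be given. A regular protocol that solves the problem of Definition 1 exists if and only if

$$n_j<\infty\qquad\text{for every }j.$$

In that case, (6), (10), (11) is such a protocol, with $\mu_i=\lambda$ and any positive, nonincreasing Lipschitz function $\psi$ satisfying

$$|\dot\psi|\le1,\qquad\psi(t)\le\frac{\rho(t)}{7\kappa(1+n_j)}\quad\text{on }[j,j+1).\tag{15}$$

The inputs and the total number of updates have bounds that are independent of the budget and of the switching signal. For fixed $\lambda$, these bounds depend on $\rho$ only through $\rho(0)$.

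**Proof:** If some $n_j=\infty$, Proposition 2 with $M=\rho(0)$ shows that every regular protocol fails.

Suppose that all $n_j$ are finite. A function satisfying (15) is obtained by linear interpolation of the values

$$\psi(j)=\min\Big\{1,\ \min_{0\le r\le j}\frac{\rho(r+1)}{7\kappa(1+n_r)}\Big\}.$$

The protocol is regular, with state $\eta_i$ and mode domains $\{|\nu_i|<1\}$.

Consider a maximal solution on $[0,\omega)$. Let $0<t_1<t_2<\cdots$ be the switching times. Between switches, $\exp(\lambda t)\eta$ is constant and $\psi\epsilon=H\tilde x-\eta$. Hence

$$\frac d{dt}\big(\exp(\lambda t)\tilde x\big)=H^{-1}\frac d{dt}\big(\exp(\lambda t)\psi\epsilon\big).$$

Integrate over each interval on which $H$ is constant, and add. Using $\epsilon(0)=0$, (12) and Lemma 1, we get

$$\|\tilde x(t)-\tilde x^\circ(t)\|\le\kappa\psi(t)+2\kappa\sum_{t_k\le t}\exp(-\lambda(t-t_k))\psi(t_k).$$

Group the switches by unit intervals. By (2) and (15),

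$$\sum_{t_k\le t}\exp(-\lambda(t-t_k))\psi(t_k)\le\frac{\rho(t)}{7\kappa}\Big(1+\sum_{r\ge0}\exp(-r)\Big)<\frac{3\rho(t)}{7\kappa}.$$

Since $\kappa\psi\le\rho/7$, this proves (5) on $[0,\omega)$.

It follows that

$$\|\tilde x\|\le\|\tilde x(0)\|+\rho(0),\qquad\|\eta\|\le2\bar d\|\tilde x\|+\frac{\rho(0)}{7\kappa}.$$

By Assumption 2, $X$, $\phi$ and $\dot\eta=-\lambda\eta$ are bounded. Proposition 1 therefore applies with a constant $D$ that involves neither the budget nor the switching signal, and involves $\rho$ only through $\rho(0)$. It gives $\omega=\infty$ and the stated bounds on the counters and inputs. ∎

**Remark 1.** The budget allows switches that are arbitrarily close together, and $n_j$ may grow arbitrarily fast. A larger budget requires a smaller $\psi$, and hence finer measurements, but it does not raise the input bound. If $\rho(t)\to0$, synchronization is asymptotically exact.

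**Remark 2.** Rootedness at every time cannot be replaced by joint connectivity. Let $f_i=0$, and suppose some followers are unreachable from the leader during an interval. Take two smooth bounded leaders that agree before this interval and differ by more than $2\rho(0)$ at some time in it. The unreachable followers move identically in both cases, so (5) fails in one of them.

For $m\ge2$, the tracking error is a filtered version of $y$. It is then enough to limit the time integral of $|s_i|$, which each agent can do without a budget.

**Theorem 2.** Let $m\ge2$, let Assumptions 1 and 2 hold, and use (6), (10), (11) with $\psi=\rho/(6N\kappa)$. Call $t=0$ and each change of the weights of agent $i$ an *event* of that agent. At each event, after updating $\eta_i$, set

$$\mu_i=\lambda+2^r|\eta_i(t)|/\psi(t),\tag{16}$$

where $r\ge1$ is the number of its events in $[\lfloor t\rfloor,t]$. Then:

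1. For every switching signal and initial state, every maximal solution is global and satisfies (5).
2. If the number of switches in $[j,j+1)$ is bounded uniformly in $j$, then $X$, $u$, the rates and the counters are bounded. This bound on the switches need not be known.

**Proof:** Put $\theta_i=|\eta_i|/\psi$ and $\Theta=\max_i\theta_i$. By (12) and Lemma 1,

$$\|y\|\le\kappa\psi(1+\Theta).\tag{17}$$

From an event $\tau$ of agent $i$ until its next event, (16) gives

$$\dot\theta_i\le-(\mu_i-\ell)\theta_i\le-\big(1+2^r\theta_i(\tau)\big)\theta_i.\tag{18}$$

In particular, $\theta_i$ is nonincreasing between switches. At a switch, $y$ is continuous and $\eta=Hy-\psi\epsilon$. So (17) implies

$$1+\Theta(t)\le C\big(1+\Theta(t^-)\big),\qquad C=2\bar d\kappa+2.\tag{19}$$

A bounded interval contains finitely many switches. Hence $\Theta$, $\mu_i$, $\dot\eta$, $y$, $X$ and $\phi$ are bounded on every bounded part of the interval of existence. By Proposition 1, maximal solutions are global.

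By (18), the integral of $\theta_i$ from an event to the next one, or to infinity after a last event, is at most $2^{-r}$. Counting the last event before time $j$ and all events in $[j,j+1)$ gives

$$\int_j^{j+1}\theta_i\,dt\le\frac12+\sum_{r\ge1}2^{-r}=\frac32.\tag{20}$$

Let $h(t)=t^{m-2}\exp(-t)/(m-2)!$ for $t\ge0$, and $h(t)=0$ otherwise. Variation of constants in (3), together with (2) and (17), yields

$$\|\tilde x(t)-\tilde x^\circ(t)\|\le\kappa\psi(t)\int_0^th(t-\tau)\Big(1+\sum_i\theta_i(\tau)\Big)d\tau.$$

The function $h$ has integral $1$. It is unimodal and at most $1$, so its total variation is at most $2$. On a unit interval, its supremum is at most its integral plus its variation there. The suprema of $h(t-\cdot)$ over the intervals $[j,j+1)$ therefore sum to at most $3$. By (20),

$$\|\tilde x(t)-\tilde x^\circ(t)\|\le\kappa\psi(t)\big(1+\tfrac92N\big)<\rho(t).$$

This proves the first statement.

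Now suppose that each $[j,j+1)$ contains at most $n$ switches. It then contains an open interval of length $1/(n+1)$ without switches. By monotonicity and (20), the left limit of $\Theta$ at the end of that interval is at most $\frac32(n+1)$. Every $t\ge1$ is separated from an earlier such limit by at most $2n$ switches. Thus (19) gives

$$1+\Theta(t)\le C^{2n}\big(1+\tfrac32(n+1)\big),\qquad t\ge1.$$

Also, $r\le n+1$ in (16). Hence $\mu_i$, $\dot\eta$, $y$, $X$ and $\phi$ are bounded on $[0,\infty)$. Proposition 1 then bounds the counters and inputs. ∎

**Corollary 1.** Let $m=1$ and let Assumptions 1 and 2 hold. Suppose that each $f_i$ is $C^1$, with first partial derivatives bounded on $[0,\infty)\times\mathcal K$ for every compact $\mathcal K$, and that $\dot x_0$ is Lipschitz. If agent $i$ also measures $\sum_ja_{ij}(\dot x_i-\dot x_j)$, then (5) can be guaranteed without a switching budget. The inputs are bounded whenever the number of switches per unit interval is uniformly bounded.

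**Proof:** Take $\dot u_i$ as a new input. The system

$$\ddot x_i=\partial_tf_i+\partial_xf_i\,\dot x+g_i\dot u_i$$

satisfies Assumption 2 with $m=2$ and has the same nominal response. Apply Theorem 2 and use $u_i=(\dot x_i-f_i)/g_i$. ∎

The disturbances in Proposition 2 satisfy the hypotheses of Corollary 1. Smoothness alone therefore does not remove the need for a budget.

The protocol at each node can be summarized as follows.

1. Choose $\rho$ and $\lambda$, and compute $\kappa$ from Lemma 1.
2. Choose $\psi$ and $\mu_i$ as in Theorem 1 or Theorem 2.
3. Measure $s_i$ and propagate $\eta_i$ by (6).
4. Compute $\epsilon_i$ and apply (10).
5. If $|\nu_i|=1$, apply (11). Return to step 3.

**Remark 3.** The sufficiency results extend to $x_i\in\mathbb R^p$ when the constant input matrix is invertible and is either known or diagonal. A known matrix is first cancelled by its inverse. One copy of the protocol is then run for each component. The state estimates use only (6), (12) and the choice of $\psi$ and $\mu_i$, so they hold for all components together. Proposition 1 then applies to each component.

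## V. Examples

The following examples are direct applications of the theorems.

**Example 1:** Take the five agents of Hashim et al. (2017), now with unknown nonzero gains of either sign:

$$\dot x_i=x_i^{p_i}+g_iu_i+a_i\cos t,\qquad(p_1,\dots,p_5)=(3,2,4,1,5).$$

Let $x_0=2$, and let the network switch among all leader-rooted trees with unit weights. Then $\underline a=\bar d=1$ and $\kappa=5$. Choose $\rho(t)=6.95\exp(-7t)+0.05$ and $\lambda=8$. If each unit interval contains at most 100 switches, $\psi=\rho/3535$ satisfies (15). From every initial state, Theorem 1 gives bounded inputs and

$$|x_i(t)-2-\exp(-8t)(x_i(0)-2)|<\rho(t).$$

**Example 2:** Consider $\ddot x_i=g_iu_i+w_i(t)$ with $N\ge2$ and bounded disturbances. Let the network satisfy Assumption 1 and have a positive dwell time whose value is unknown. By Proposition 2, no regular protocol based on relative positions guarantees (5), even if all $g_i=1$. With relative velocities as well, Theorem 2 guarantees (5) and bounded inputs for all nonzero $g_i$.

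## VI. Conclusion

This paper characterized when regular protocols can synchronize unknown first-order agents with prescribed performance over switching leader-rooted digraphs. The exact condition is a known finite bound on the switches in each unit interval. Under it, one protocol handles unknown and nonidentical control directions, with an input bound independent of the switching. For higher-order agents that measure relative states, the performance guarantee needs no such bound.

The analysis assumes exact measurements and constant input gains. The necessity result does not cover controllers that also use absolute states or exchange internal variables. For Theorem 2, we have not proved uniform input bounds when the switching rate is unbounded. These cases are left for future work.
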